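# When an Erasure Wiretap Channel Is Worse than Secret Key: Second-Order Secrecy with Causal Disclosure

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source is sent losslessly over a wiretap channel, and the eavesdropper is shown each symbol after she has acted on it. We ask how closely a code of length $n$, with error probability at most $1/n$, can approach the upper bound on her distortion due to Schieler, Song, Cuff and Poor. The legitimate channel is assumed to be a noiseless bit pipe of rate above the source entropy. The secrecy capacity is assumed to be achieved by the uniform input and to lie inside a rising linear piece of the key–distortion tradeoff. The total distortion can then be brought within $O(\sqrt n)$ of the bound. For an erasure eavesdropper, a loss of order $\sqrt n$ is unavoidable if and only if none of her optimal posteriors is a mixture of the others. Otherwise the loss is $O(n^{0.45})$, as it always is with a secret key of the same rate. For a ternary example we find the exact coefficient of $\sqrt n$.

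## I. Introduction

Secrecy can be drawn from a shared key or from noise in the eavesdropper's channel, and it is natural to ask whether a bit of one is worth a bit of the other. We study this when the eavesdropper, Eve, acts on each source symbol knowing the earlier ones, and secrecy is measured by her distortion, or *payoff*.

Cuff [2] found the best payoff for a given key rate; see also [3]. Schieler, Song, Cuff and Poor [1] replaced the key by a wiretap channel and gave lower and upper bounds, which do not meet in general. Hybrid coding for a lossy version was studied in [4]. These results concern the limit of long blocks.

For the channels considered here, the upper bound of [1] equals the payoff of a key whose rate is the secrecy capacity. We show that this bound is attained, and study how much is lost at length $n$. The secrecy supplied by a channel fluctuates by order $\sqrt n$ bits. A secure message of fixed length must pay for this [5], but an expected distortion need not. Where payoff is linear in key rate, good and bad luck might be expected to cancel.

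Whether they do depends on the distortion measure. The transmitter does not see the noise, and an eavesdropper with few erasures can imitate one with many. Her posteriors in the two cases are therefore ordered in the sense of Blackwell [6]. If the optimal posteriors admit no such ordering, no code can be optimal in both cases. This obstruction never arises for binary sources or Hamming distortion, but it does for a ternary source.

We know of no earlier second-order result for this model. Convergence rates for related games with limited randomness appear in [7]. Our code borrows three ideas: open messages can serve as randomization [8], blocks can be chained [9], and a random budget can be corrected near the end of the horizon, as in online allocation [10].

## II. Problem Statement

Alphabets are finite and logarithms are to base 2. The source $S^n$ is i.i.d. according to $P$, which has full support, and $H=H(S)$. The payoff function is $\pi(s,t)\ge0$.

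Alice's channel input is $X\in\{0,1\}^b$, where $b>H$. Bob receives $X$, and Eve receives $Z$ through a memoryless channel. We assume that the uniform input maximizes $H(X|Z)$, as it does for symmetric channels. Under this input, put
$$R=H(X|Z),\qquad V=\operatorname{Var}[-\log P_{X|Z}(X|Z)].$$
Thus $R$ is the secrecy capacity.

The channel has a *public component* $X_0$ if $X=(X_0,X_1)$ and $Z=(X_0,Z_1)$, with $Z_1$ depending only on $X_1$. It is an *erasure channel* if, apart from a possibly empty public component, Eve sees the $b_1$-bit string $X_1$ erased with probability $e\in(0,1)$. In that case $R=b_1e$ and $V=b_1^2e(1-e)$.

**Definition 1.** Let $\Pi_n$ be the supremum of the total payoff
$$\min_{\{t_i\}}\ \mathbb E\sum_{i=1}^n\pi\big(S_i,t_i(S^{i-1},Z^n)\big)$$
over stochastic encoders $P_{X^n|S^n}$ from which Bob recovers $S^n$ with error probability at most $1/n$.

A rate for the error probability is needed, because a code could otherwise gain more than $\sqrt n$ by occasionally sending nothing.

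For a distribution $q$ on the source alphabet, let $\varphi(q)=\min_t\sum_s q(s)\pi(s,t)$. For $U$ jointly distributed with $S$, let $\pi(U)=\mathbb E\,\varphi(P_{S|U})$. The tradeoff for secret key [2] is
$$\Pi(r)=\max\{\pi(U):H(S|U)\le r\}.$$
For our channels, the upper bound of [1, Theorem 8] is $\Pi(R)$. We study the gap
$$G_n=n\Pi(R)-\Pi_n .$$

The simplex is covered by polytopes on each of which $\varphi$ is linear. Let $\mathcal V$ be the set of their vertices. Splitting a posterior into vertices of its polytope preserves payoff and does not increase entropy. Hence $\Pi(r)$ is the value of a linear program [2], and it is concave and piecewise linear.

**Definition 2.** The rate $R>0$ is *regular* if $\Pi(r)=\beta+\lambda r$ near $R$, with $\lambda>0$. Define
$$\Delta(U)=\beta+\lambda H(S|U)-\pi(U),$$
which is nonnegative by concavity. Call $U$ *optimal* if $\Delta(U)=0$. The set $\mathcal A$ of *optimal posteriors* consists of the values taken by $P_{S|U}$ with positive probability for some optimal $U$.

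All but finitely many rates below the point where $\Pi$ saturates are regular. We assume throughout that $R$ is regular, which implies $R<H$. For some $\gamma>0$ there are then optimal variables $U^-,U^0,U^+$ with conditional entropies $R-\gamma$, $R$, $R+\gamma$.

**Theorem 1.** *Under the assumptions above, $-O(1)\le G_n\le O(\sqrt n)$. Moreover:*

1. *If some point of $\mathcal A$ is a mixture of other points of $\mathcal A$, then $G_n=O(n^{0.45})$.*
2. *If no point is, and the channel is an erasure channel, then $G_n=\Theta(\sqrt n)$.*
3. *If the channel is replaced by $\lfloor nR\rfloor$ bits of secret key and a noiseless public link of rate above $H$, the gap is $O(n^{0.45})$ in both cases.*

Both bounds are expressed through one function. Call $(U,U')$ a *nested pair* if $S-U'-U$ is a Markov chain and $I(U,U'):=H(S|U)-H(S|U')>0$. For $v\in[0,1]$, define
$$c(v)=\inf_{(U,U')}\frac{v\,\Delta(U')+(1-v)\,\Delta(U)}{I(U,U')}.\tag{1}$$
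This is the cost of using one bit that Eve will know with probability $v$. The two *basic pairs* $(U^0,S)$ and $(\text{constant},U^0)$ give
$$c(v)\le\min\{v\,\Delta(S)/R,\ (1-v)\lambda\},\tag{2}$$
where the second term uses $\pi(\text{constant})\ge\pi(U^0)$. We write $\Phi$ for the standard normal distribution function.

## III. Lower Bound

**Theorem 2.** *Let $\rho=(b-R)/(H-R)$ and $\Gamma=\sqrt{(\sqrt\rho+1)/(\sqrt\rho-1)}$. Then*
$$\limsup_{n\to\infty}\frac{G_n}{\sqrt n}\le\Gamma\sqrt V\int_{-\infty}^\infty c(\Phi(x))\,dx .$$
*If the channel has a public component of more than $H-R$ bits, $\Gamma$ may be replaced by 1. If some nested pair consists of two optimal variables, then $G_n=O(n^{0.45})$.*

We first build an ideal system in which uniform channel inputs generate the source. Alice will run it backward, as with the likelihood encoder of [3]. Codebooks and hash functions are treated as public randomness $\Omega$, known to Eve, and are fixed at the end.

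### A. Channel Code

The channel supplies a string with a secret prefix of random length.

**Lemma 1.** *Let $X^d$ be uniform, let $F$ be a uniformly random invertible linear map on $\mathbb F_2^{bd}$, and let $K=F(X^d)$. For a positive integer $a$, put*
$$N=\lfloor-\log P(X^d|Z^d)\rfloor-a,$$
*clipped to $[0,bd]$. Replacing the first $N$ bits of $K$ by fresh uniform bits changes the law of $(F,Z^d,N,K^N)$ by at most $bd\,2^{-a/2}$ in total variation.*

*Proof.* Fix $z^d$ and $k\ge1$. The restriction of $P(\cdot|z^d)$ to $\{N=k\}$ has mass at most 1 and atoms at most $2^{-k-a}$. The first $k$ bits of $F$ form a two-universal family. By the leftover hash lemma [11], the image of this restriction is within expected $\ell_1$ distance $2^{-a/2}$ of the uniform measure with the same mass. Sum over $k$ and average over $z^d$. ∎

### B. Source Code

We use the following form of the soft covering lemma [12]. Draw $M$ independent codewords from $P_A$, and pass a uniformly chosen one through $P_{B|A}$. For every $\tau$, the expected total variation between the output law and $P_B$ is at most
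$$\mathbb P\Big[\log\frac{P_{B|A}(B|A)}{P_B(B)}>\tau\Big]+\frac12\sqrt{2^\tau/M}.\tag{3}$$

Fix a finite family $\mathcal P$ of nested pairs that includes the basic pairs. Let $c_{\mathcal P}$ be (1) restricted to $\mathcal P$, and let $\kappa_{\mathcal P}=\int c_{\mathcal P}(\Phi(x))\,dx$. For a block of length $L$, *negligible* means $O(L^{-20})$.

**Lemma 2.** *Fix $\varepsilon>0$ and let $L$ be large. Let $X^L$ be uniform, and let $W$ be an independent uniform string of $\lfloor L(H-R+\varepsilon)\rfloor$ bits. There are an $\Omega$-dependent bijection from $X^L$ to a used string and a spare string of at least $L(b-R-\varepsilon)$ bits, and a function $\tilde S^L$ of $\Omega$, $W$ and the used string, such that:*

*(a) The law of $\tilde S^L$ given $\Omega$ is at negligible expected distance from $P^L$.*

*(b) If Eve knows $(\Omega,W,Z^L)$ and sees $\tilde S^L$ causally, the expected total payoff is at least*
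$$L\Pi(R)-\kappa_{\mathcal P}\sqrt{LV}-O(L^{0.45}).$$

*Proof.* Suppose first that $V>0$, so that $R<b$. The block is generated in three stages. The first two spend nearly a fixed number of secret bits. The third consists of $J$ short segments that spend the bits whose secrecy is uncertain.

*Parameters.* Put
$$a=\lceil50\log L\rceil,\quad \ell=\lceil L^{1/4}\rceil,\quad J=2\lceil\sqrt L\log L/\ell\rceil,\quad v_j=\Phi\Big(\frac{(j-J/2)\ell}{\sqrt{LV}}\Big).$$
For $1\le j\le J$, let $(U_j,U_j')\in\mathcal P$ attain $c_{\mathcal P}(v_j)$, and write $I_j=I(U_j,U'_j)$. Set
$$m_j=\big\lfloor(\ell-\ell^{2/3})/I_j\big\rfloor,\qquad k_j'=\big\lceil m_jH(S|U_j')+\ell^{2/3}\big\rceil,\qquad k'=\sum_jk_j'.$$
Both $k'$ and $\sum_jm_j$ are $O(\sqrt L\log L)$.

Set aside $L'=\lceil(k'+L^{0.4})/R\rceil$ channel uses and apply Lemma 1 to them. By Hoeffding's inequality, their first $k'$ hashed bits are uniform and independent of Eve's observation, up to negligible distance. Call these bits the *reserve*.

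Apply Lemma 1 separately to the other $d=L-L'$ uses, obtaining $K$ and $N$, and reveal $N$ to Eve. Define
$$k_j=\lfloor dR\rfloor-a+(j-J/2)\ell,\qquad 0\le j\le J.$$
Except with negligible probability, $k_0\le N\le k_J$. The Berry–Esseen theorem gives, uniformly in $j$,
$$\mathbb P[N<k_j]=v_j+O(\log L/\sqrt L).\tag{4}$$
The bits of $K$ after position $k_J$ form the spare string.

*Sampling from $K$.* Given a distribution $p$, assign to each outcome $s$ in its support $\lfloor p(s)2^{t(s)}\rfloor$ binary words of length $t(s)=\lceil-\log p(s)\rceil+a$. By Kraft's inequality the words can be chosen prefix-free. Reading uniform bits until a word is matched samples $p$ to within distance $2^{-a}$, and consumes $t(s)$ bits. If sampling fails, or would read past position $k_0$, the output is a fixed sequence.

*Stage 1.* Let $L_2=\lceil L^{2/3}\rceil$ and $L_1=L-L_2-\sum_jm_j$. Part of $W$ selects a codeword from an i.i.d. $P_{U^0}$ codebook of length $L_1$ and rate $H-R+\varepsilon/2$. Sample $L_1$ source symbols from the product of the corresponding posteriors, using the initial bits of $K$. By (3), the result is at negligible expected distance from $P^{L_1}$. The number $t_1$ of bits consumed has mean $L_1R+O(\log L)$. It is within $O(\sqrt L\log L)$ of this mean except with negligible probability.

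*Stage 2.* Use further bits of $W$ to generate independent i.i.d. sequences of $U^-$ and of $U^+$, each of length $L_2$. Negligible error requires only $O(\log L)$ bits per symbol, so $o(L)$ bits suffice. Use $U^-$ in the first $y$ positions and $U^+$ in the rest, where $y$ is chosen from $t_1$ so that
$$y(R-\gamma)+(L_2-y)(R+\gamma)=k_0-t_1-L^{0.4}+O(1).\tag{5}$$
Except with negligible probability, the right side is $L_2R+O(\sqrt L\log L)$, so such a $y$ exists. Sample the source symbols from the resulting product of posteriors, using the next bits of $K$.

For every $y$, these symbols are i.i.d. according to $P$ up to negligible distance. Their consumption is within $O(L^{1/3}\log L)$ of (5) except with negligible probability. Thus the first two stages stay within $k_0$ bits except with negligible probability.

By Lemma 1, we may treat those $k_0$ bits as independent of Eve's initial information. The value of $y$ is determined by $W$, $\Omega$ and the first stage. Up to negligible distance, Eve's posterior for each symbol is therefore the one prescribed by its auxiliary variable. All three auxiliary variables are optimal, so by (5) the two stages earn
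$$(L_1+L_2)\beta+\lambda k_0-O(L^{0.4}).\tag{6}$$

*Stage 3.* Segment $j$ has $m_j$ symbols and is generated as follows.

1. Fresh bits of $W$ generate an i.i.d. sequence of $U_j$. This takes $o(L)$ bits over all segments.
2. Bits $k_{j-1}+1,\dots,k_j$ of $K$ select one of $2^\ell$ codewords drawn from the corresponding product of $P_{U'_j|U_j}$.
3. Then $k_j'$ fresh reserve bits select the output from $2^{k'_j}$ sequences drawn from the corresponding product of $P_{S|U'_j}$.

Each index is longer than the relevant mean information density by at least $\ell^{2/3}$. Apply (3) conditionally, with $\tau$ halfway through this margin, and use Hoeffding's inequality. Averaging over the reserve bits gives the product of $P_{S|U'_j}$. Averaging also over the $\ell$ bits of $K$ gives the product of $P_{S|U_j}$. Both hold up to expected distance $\exp(-\Omega(\ell^{1/3}))$. Since the segments use disjoint bits, (a) follows.

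If $N\ge k_j$, this segment and all earlier symbols depend on $K$ only through $K^N$. By Lemma 1, both indices of the segment may be treated as independent of Eve's information and of the past. The segment then earns $m_j\pi(U_j)$.

If $N<k_j$, give Eve all of $K$ and the reserve bits of the other segments. The segment's own reserve bits remain secret, because they come from separate channel uses. The selected codeword is i.i.d. and independent of $N$, since the codebooks and $W$ are independent of $(K,N)$. The segment therefore earns at least $m_j\pi(U_j')$. The errors in both cases are $o(1)$ in total.

Now expand these payoffs using the definition of $\Delta$, and apply (4). Stage 3 earns at least
$$\beta\sum_jm_j+\lambda k'+\lambda\ell\sum_j\mathbb P[N\ge k_j]-\ell\sum_jc_{\mathcal P}(v_j)-O(J\ell^{2/3}).\tag{7}$$
The terms in (6) and (7) satisfy
$$k_0+\ell\sum_j\mathbb P[N\ge k_j]\ge dR-O(\ell),\qquad dR+k'\ge LR-O(L^{0.4}),$$
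and $J\ell^{2/3}=O(L^{5/12}\log L)$. The function $c_{\mathcal P}(\Phi(x))$ is bounded and unimodal, so
$$\ell\sum_jc_{\mathcal P}(v_j)\le\kappa_{\mathcal P}\sqrt{LV}+O(\ell).$$
Adding (6) and (7) proves (b).

If $V=0$, then $N$ is constant. Omit the reserve and Stage 3, and take $k_0=N$. ∎

### C. Linking the Codes

*Proof of Theorem 2.* Suppose there is a public component of more than $H-R$ bits. Apply Lemma 2, whose proof did not use $b>H$, to the other component with $L=n$, and put $W$ on the public component.

In general, the spare string of each block will carry the string $W$ of the next. Fix $1<\varrho<\rho$, and let $B$ be the largest integer with $n\varrho^{-B}\ge n^{1/3}$. Use consecutive blocks of lengths
$$n_j=\big\lfloor n(1-1/\varrho)\varrho^{j-B}\big\rfloor\quad(1\le j\le B),\qquad n_0=n-\sum_{j\ge1}n_j .$$
Then $n_0=\Theta(n^{1/3})$ and $n_1\le(\varrho-1)n_0$.

Let all channel inputs be independent and uniform, and apply Lemma 2 in blocks $1,\dots,B$. For small $\varepsilon$, the spare string of block $j$ is long enough to supply $W_{j+1}$. In block 0, about $n_0(H+\varepsilon)$ input bits generate the source, with exponentially small error by (3). The remaining bits supply $W_1$, which fits because $H+(\varrho-1)(H-R)<b$.

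Given $\Omega$, the source blocks are functions of disjoint sets of uniform bits, so they are independent. While Eve plays block $j\ge1$, give her the channel inputs of every other block. These determine $W_j$ and all earlier source blocks, and they are independent of the inputs of block $j$. Hence Lemma 2(b) applies to each block. Counting no payoff for block 0, the total shortfall is at most
$$\kappa_{\mathcal P}\sqrt V\sum_{j\ge1}\sqrt{n_j}+O(n^{0.45})\ \le\ \kappa_{\mathcal P}\sqrt{nV}\sqrt{\frac{\sqrt\varrho+1}{\sqrt\varrho-1}}+O(n^{0.45}).$$

In either construction, the law of $\tilde S^n$ given $\Omega$ has expected distance $O(n^{-6})$ from $P^n$. By Markov's inequality and boundedness of $\pi$, some value of $\Omega$ gives distance at most $n^{-2}$ and payoff at least the average minus 1. Fix that value.

Given the actual source $s^n$, Alice samples $X^n$ from its ideal conditional law given $\tilde S^n=s^n$. If this event is impossible, she sends anything. Bob evaluates the map $X^n\mapsto\tilde S^n$. The real and ideal joint laws differ by at most $n^{-2}$. The error probability is therefore at most $n^{-2}$, and the payoff changes by $o(1)$.

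Finally, let $\varrho\uparrow\rho$, and enlarge $\mathcal P$ so that $c_{\mathcal P}\downarrow c$ pointwise. This is possible because each pair enters (1) only through two real numbers. Dominated convergence, justified by (2), gives the bound. If a pair of optimal variables is nested, including it makes $\kappa_{\mathcal P}=0$. ∎

For a secret key, use the construction for $V=0$ with $k_0=\lfloor nR\rfloor$. Send $W$ openly and send $K$ under a one-time pad. This uses rate $H+\varepsilon$ and proves part 3 of Theorem 1.

## IV. Example

Let $P=(\frac12,\frac14,\frac14)$. Eve may guess one of the three symbols or take a cautious fourth action, with the following payoffs.

| | $t=1$ | $t=2$ | $t=3$ | $t=4$ |
|---|---|---|---|---|
| $s=1$ | 0 | 3 | 3 | 1 |
| $s=2$ | 3 | 0 | 4 | 2 |
| $s=3$ | 3 | 4 | 0 | 2 |

Each channel use carries two bits to Bob. Eve sees the first, and the second is erased for her with probability $e$.

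**Theorem 3.** *For every $e\in(\frac12,1)$,*
$$\Pi_n=n\Big(\frac12+e\Big)-\sqrt{\frac{n\,e(1-e)}{2\pi}}+o(\sqrt n).$$
*With a secret key of rate $e$ instead, the payoff $n(\frac12+e)-O(n^{0.45})$ is achievable.*

*Proof.* An optimal action is to guess $s$ if $q_s\ge\frac12$, and otherwise to take action 4. Define
$$g(q)=H(q)+q_2+q_3-\varphi(q),\qquad\psi(q)=2\max(q_2,q_3).$$
We claim that
$$H(q)-2g(q)\le\psi(q)\le H(q)+2g(q).\tag{8}$$
On each polygon where both $\varphi$ and $\psi$ are linear, the slack in either inequality is concave. It therefore suffices to check the vertices.

| $q$ | $H$ | $\varphi$ | $g$ | $\psi$ |
|---|---|---|---|---|
| $(1,0,0)$ | 0 | 0 | 0 | 0 |
| $(0,1,0)$, $(0,0,1)$ | 0 | 0 | 1 | 2 |
| $(\frac12,\frac12,0)$, $(\frac12,0,\frac12)$ | 1 | $\frac32$ | 0 | 1 |
| $(0,\frac12,\frac12)$ | 1 | 2 | 0 | 1 |
| $(\frac12,\frac14,\frac14)$ | $\frac32$ | $\frac32$ | $\frac12$ | $\frac12$ |

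In particular $g\ge0$, so $\pi(U)\le\frac12+H(S|U)$ for every $U$. Equality holds for two variables:

- $U_a$ has posteriors $(1,0,0)$ and $(0,\frac12,\frac12)$, and conditional entropy $\frac12$.
- $U_b$ has posteriors $(\frac12,\frac12,0)$ and $(\frac12,0,\frac12)$, and conditional entropy 1.

Time sharing gives $\Pi(r)=\frac12+r$ on $[\frac12,1]$. Thus $R=e$ is regular and $\Delta(U)=\mathbb E\,g(P_{S|U})$.

The pairs $(U_b,S)$ and $(\text{constant},U_a)$ give $c(v)\le\frac12\min(v,1-v)$. Hence $\int c(\Phi(x))\,dx\le1/\sqrt{2\pi}$. The public bit exceeds $H-R=\frac32-e$, so Theorem 2 applies with $\Gamma$ replaced by 1.

For any nested pair, (8) and convexity of $\psi$ give
$$H(S|U)-2\Delta(U)\le\mathbb E\,\psi(P_{S|U})\le\mathbb E\,\psi(P_{S|U'})\le H(S|U')+2\Delta(U').$$
Therefore $c(\frac12)\ge\frac14$. Theorem 4 below, with $v=\frac12$, gives the matching bound. ∎

### Discussion of Theorem 1

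The four optimal posteriors in the example are the corners of a parallelogram, and $U_a$ and $U_b$ use its two diagonals. Alice can move between the diagonals without loss, which is why $\Pi$ is linear and a key can be spent efficiently. Eve's luck cannot make that move, because neither variable refines the other.

Two common settings always fall under part 1 of Theorem 1.

*Binary sources.* If $\mathcal A$ had at most two points, $P$ would determine their weights, and $U^-$ and $U^+$ would have the same conditional entropy. So $\mathcal A$ has at least three points on a segment, and one lies between two others.

*Hamming distortion.* Here $\mathcal V$ consists of the uniform distributions on subsets. By [3, Theorem 2], a regular $R$ lies strictly between $\log k$ and $\log(k+1)$ for some integer $k$. The line $\beta+\lambda r$ passes through $(\log j,1-1/j)$ for $j=k,k+1$ and lies strictly above these points for all other $j$. Thus $U^0$ uses a subset of size $k+1$. Splitting it into its $k$-subsets preserves optimality.

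In particular, take the numerical example of [1], with a Bernoulli($p$) source, a noiseless Bob, and crossover probability $0.3$ for Eve. Let $h$ be binary entropy. For $h(0.3)/2<p<\frac12$, we obtain $\Pi_n=n\,h(0.3)/2+O(n^{0.45})$.

## V. Upper Bound

Fix a code, and let $Q$ be uniform on $\{1,\dots,n\}$. With $S=S_Q$ and $U=(Q,S^{Q-1},Z^n)$, the total payoff is $n\pi(U)$, and $nH(S|U)=H(S^n|Z^n)$. Fano's inequality gives
$$H(S^n|X^n)\le C_0:=1+\log|\mathcal S|.$$
Hence $H(S^n|Z^n)\le nR+C_0$ and $G_n\ge-\lambda C_0$. This is essentially the converse of [1]. The next theorem strengthens it by comparing the same code at two numbers of erasures.

**Theorem 4.** *For an erasure channel and every $v\in(0,1)$,*
$$\liminf_{n\to\infty}\frac{G_n}{\sqrt n}\ge\sqrt V\,c(v)\,\frac{\Phi'(\Phi^{-1}(v))}{v(1-v)}.$$

*Proof.* Let $Z^{(m)}$ be Eve's observation when a uniformly random set of exactly $m$ positions is erased. Put $U_m=(Q,S^{Q-1},Z^{(m)})$. Eve sees the number $M$ of erasures, so the total payoff is $\sum_m\mathbb P[M=m]\,n\pi(U_m)$.

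Since $H(X^n|Z^{(m)})\le b_1m$, the quantity
$$w_m=b_1m+C_0-nH(S|U_m)$$
is nonnegative. Let $r_m=n\Delta(U_m)+\lambda w_m$. Then $n\pi(U_m)=n\beta+\lambda(b_1m+C_0)-r_m$, so the total payoff equals
$$n\Pi(R)+\lambda C_0-\mathbb E\,r_M.\tag{9}$$

For $m\le m'$, we can obtain $Z^{(m')}$ by erasing further random positions of $Z^{(m)}$. Thus $S-U_m-U_{m'}$ is a Markov chain, and (1) gives
$$c(v)\big[H(S|U_{m'})-H(S|U_m)\big]\le v\Delta(U_m)+(1-v)\Delta(U_{m'}).$$
We also have
$$b_1(m'-m)\le n\big[H(S|U_{m'})-H(S|U_m)\big]+w_{m'}.$$
Using $c(v)\le(1-v)\lambda$ from (2), we conclude that
$$c(v)\,b_1(m'-m)\le v\,r_m+(1-v)\,r_{m'}.\tag{10}$$

Write $M$ as its quantile function evaluated at a uniform variable $\xi$. Let $M_1$ and $M_2$ have the laws of $M$ given $\xi\le v$ and given $\xi>v$, respectively. Then $M_1\le M_2$ almost surely, and averaging (10) gives
$$\mathbb E\,r_M\ge c(v)\,b_1(\mathbb EM_2-\mathbb EM_1).$$
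By the central limit theorem and uniform integrability,
$$\frac{b_1(\mathbb EM_2-\mathbb EM_1)}{\sqrt{nV}}\to\Phi'(\Phi^{-1}(v))\Big(\frac1v+\frac1{1-v}\Big).$$
This bound does not depend on the code. Substituting it in (9) completes the proof. ∎

It remains to decide when $c$ vanishes.

**Lemma 3.** *If some point of $\mathcal A$ is a mixture of other points of $\mathcal A$, there is a nested pair of optimal variables. Otherwise $c(\frac12)>0$.*

*Proof.* The linear program
$$\max\Big\{\sum_{z\in\mathcal V}w_z\big[\varphi(z)-\lambda H(z)\big]:\ w\ge0,\ \sum_zw_zz=P\Big\}$$
has value $\beta$. Every solvable linear program has a strictly complementary pair of primal and dual solutions [13]. So there is a linear function $f$ with $f(P)=\beta$ such that
$$g(q):=\lambda H(q)+f(q)-\varphi(q)$$
is nonnegative on $\mathcal V$ and vanishes there exactly on the support of some primal solution.

Write any $q$ as a mixture $\sum_zw_zz$ of the vertices of a polytope on which $\varphi$ is linear. Then
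$$g(q)=\sum_zw_zg(z)+\lambda\sum_zw_zD(z\|q).\tag{11}$$
Thus $g\ge0$, and all its zeros are vertices. Since $\Delta(U)=\mathbb E\,g(P_{S|U})$, its zero set is exactly $\mathcal A$.

Suppose $q\in\mathcal A$ is a mixture of other points of $\mathcal A$. Take an optimal $U$ in which $q$ occurs, and let $U'$ refine it by splitting $q$ into those points. Then $\Delta(U')=0$, and $I(U,U')>0$ by strict concavity of entropy.

Now suppose that every point of $\mathcal A$ is an extreme point of its convex hull. Let $\delta(q)$ be the Euclidean distance from $q$ to $\mathcal A$, and let $\alpha(q)$ be a nearest point. Below, $C$ denotes constants depending only on $P$, $\pi$ and $R$. We first show that
$$\delta(q)\le Cg(q).\tag{12}$$
Let $z^*$ have the largest weight in (11). If $z^*\notin\mathcal A$, then $g(q)\ge g(z^*)/|\mathcal V|>0$, and (12) follows because $\delta$ is bounded. If $z^*\in\mathcal A$, Pinsker's inequality gives
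$$Cg(q)\ge\sum_zw_z|z-q|^2=\tfrac12\sum_{z,z'}w_zw_{z'}|z-z'|^2.$$
The last sum is at least a constant times $1-\sum_zw_z^2\ge1-w_{z^*}$. Since $\delta(q)\le\sqrt2\,(1-w_{z^*})$, (12) again follows.

Let $q'$ be a random distribution with mean $q$. There is a linear function $\theta$, taken from a fixed finite list, that is larger by at least 1 at $\alpha(q)$ than at every other point of $\mathcal A$. Since $\mathbb E\,\theta(q')=\theta(q)$,
$$\mathbb P[\alpha(q')\ne\alpha(q)]\le\theta(\alpha(q))-\mathbb E\,\theta(\alpha(q'))\le C\big[\delta(q)+\mathbb E\,\delta(q')\big].$$
Together with (12) and the triangle inequality, this gives $\mathbb E|q'-q|\le C[g(q)+\mathbb E\,g(q')]$. As $\varphi$ is Lipschitz and $f$ is linear,
$$\lambda\big[H(q)-\mathbb EH(q')\big]=g(q)-\mathbb Eg(q')+\varphi(q)-\mathbb E\varphi(q')\le C\big[g(q)+\mathbb Eg(q')\big].$$
Apply this conditionally on $U$, with $q=P_{S|U}$ and $q'=P_{S|U'}$. Every nested pair then satisfies $I(U,U')\le C[\Delta(U)+\Delta(U')]$, so $c(\frac12)>0$. ∎

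*Proof of Theorem 1.* The general bounds follow from Theorem 2, (2), and the first paragraph of this section. Part 1 follows from Lemma 3 and Theorem 2. Part 2 follows from Lemma 3 and Theorem 4 with $v=\frac12$. Part 3 was proved at the end of Section III. ∎

## VI. Conclusion

For the channels and regular rates considered here, the upper bound of [1] can be approached to within $O(n^{-1/2})$ per symbol. Against an erasure eavesdropper, this order is optimal exactly when no optimal posterior is a mixture of the others. In that case the channel is provably worth less than a secret key of the same rate.

The coefficients in Theorems 2 and 4 agree in our example, but we have not shown that they agree in general. We have not proved a square-root converse for channels other than erasure channels, and we do not claim that the exponent $0.45$ is optimal. Corners of $\Pi$ and noisy legitimate channels are not treated.
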